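# Exceeding the Degrees of Freedom of Critical Random 2-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A critical random 2-SAT formula on $n$ variables tolerates the fixing of about $n^{1/3}$ variables. We ask how many of the fixed variables must be released again when this number is exceeded. Let the formula have $n+O(n^{2/3})$ clauses, condition on it being satisfiable, and fix $f\gg n^{1/3}$ variables without looking at it. We prove that the least number of variables to be released is asymptotically normal, with explicit centering and scaling. For $f=o(n)$ this number is asymptotic in probability to $\frac{4}{3\pi}f^{3/2}/\sqrt n$. For $f=n$ it is the distance from a given assignment to the nearest solution, and it is about $0.219\,n$. The proof rests on an exact identity: the optimum of the linear relaxation of a random 2-SAT formula is distributed as a sum over the components of a random graph.

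## 1 Introduction

### 1.1 Background and motivation

A 2-CNF formula is a conjunction of clauses, each of which is a disjunction of two literals. In the random model $F_2(n,m)$ there are $n$ variables and $m$ independent clauses, each uniform among the clauses on two distinct variables. The probability of satisfiability drops from one to zero within the critical window $m=n+O(n^{2/3})$ [BBC+01].

The slack in a random formula can be measured by its *degrees of freedom*, the number of variables that can be given prescribed values before satisfiability is lost. Basse-O'Connor, Overgaard and Skjøtt [BOOS25] introduced this quantity and showed that it has order $n^{1/2}$ at clause densities below one. Basse-O'Connor and Skjøtt [BOS25] proved that it falls to $n^{1/3+o(1)}$ at density one.

These results say when a prescription fails, but not by how much. Suppose that far more than $n^{1/3}$ values are prescribed. How many of them have to be given up? Satisfiability of a 2-CNF formula is easy to decide, but this optimization problem is NP-hard in the worst case, since it contains minimum vertex cover. We solve it asymptotically for critical random formulas, down to the fluctuations, for every number of fixed variables beyond the scale $n^{1/3}$.

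### 1.2 Main result

Literals are the elements of $\pm[n]=\{\pm1,\dots,\pm n\}$. A set $\mathcal L$ of literals is *consistent* if it contains no pair $\ell,-\ell$. We write $\varphi_{\mathcal L}$ for the formula $\varphi$ with all literals of $\mathcal L$ fixed to true.

**Definition 1.** The *release number* of a consistent set $\mathcal L$ in a formula $\varphi$ is
$$D(\varphi,\mathcal L)=\min\big\{|\mathcal L\setminus\mathcal L'|:\ \mathcal L'\subseteq\mathcal L,\ \varphi_{\mathcal L'}\in\mathrm{SAT}\big\},$$
with $D(\varphi,\mathcal L)=\infty$ when $\varphi\notin\mathrm{SAT}$.

For $h\in[0,1]$, let $S_k$ be a random walk from $0$ whose steps equal $+1,-1,0$ with probabilities $h/2,\ h/2,\ 1-h$. For $0<\alpha\le1$ put
$$c_k(\alpha)=\frac{k^{k-2}\alpha^{k-1}e^{-\alpha k}}{k!},\qquad \psi_\alpha(h)=\sum_{k\ge1}c_k(\alpha)\,\mathbb E|S_k|.$$
We abbreviate $c_k=c_k(1)$ and $\psi=\psi_1$, and we define
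$$v(h)=\tfrac14\big(h-\psi(h)^2-h(1-h)\psi'(h)^2\big).$$
This function is positive on $(0,1]$ by Lemma 7.

**Theorem 2.** *Let $\Phi\sim F_2(n,m)$ with $m=n+O(n^{2/3})$. Let $\mathcal L$ be a non-random consistent set of size $f$, where $f/n^{1/3}\to\infty$. Put $h=f/n$ and*
$$\mu=\frac12\Big(f-\frac{n^2}{m}\psi(h)\Big),\qquad \sigma^2=n\,v(h).$$
*Conditionally on $\Phi\in\mathrm{SAT}$, the variable $(D(\Phi,\mathcal L)-\mu)/\sigma$ converges in distribution to a standard normal variable. If in addition $f=o(n)$, then*
$$\mu\sim\frac{4}{3\pi}\,\frac{f^{3/2}}{\sqrt n},\qquad \sigma^2\sim\frac{2}{\pi}\,\frac{f^{3/2}}{\sqrt n}.$$

Thus, for $f=o(n)$, exceeding the degrees of freedom by a large factor $z=f/n^{1/3}$ costs about $\frac4{3\pi}z^{3/2}$ variables. For $f=n$, the theorem gives the least number of true variables in a solution. This is asymptotic to $\frac12(1-\psi(1))n\approx0.219\,n$, with Gaussian fluctuations of order $\sqrt n$. We do not determine the law of $D$ when $f$ has order exactly $n^{1/3}$.

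The method also gives a law of large numbers below the threshold.

**Theorem 3.** *Let $\Phi\sim F_2(n,m)$ with $m/n\to\alpha\in(0,1)$, and let $\mathcal L$ be a non-random consistent set with $|\mathcal L|/n\to h$. Then $D(\Phi,\mathcal L)/n\to\frac12(h-\psi_\alpha(h))$ in probability.*

### 1.3 Related work

**Remark 4.** As $h\downarrow0$, Lemma 7 gives
$$\tfrac12\big(h-\psi_\alpha(h)\big)\sim\frac{\alpha}{4(1-\alpha)}\,h^2\quad(\alpha<1),\qquad \tfrac12\big(h-\psi(h)\big)\sim\frac4{3\pi}\,h^{3/2}.$$
Multiplied by $n$, these expressions have order one at $f=n^{1/2}$ and $f=n^{1/3}$, which are the degrees of freedom found in [BOOS25] and [BOS25]. At $f=\beta\sqrt n$ the first equals $\alpha\beta^2/(4(1-\alpha))$. This is minus the logarithm of the limiting probability that $D=0$, computed in [BOOS25].

The sharpest earlier result on fixing variables at criticality is due to Ravelomanana [Rav26]. He determines the limiting probability of satisfiability in the window, also after fixing order $n^{1/3}$ variables (his Corollary 5.20). In our terms this concerns the event $D=0$, at the scale where Theorem 2 begins. The number of *clauses* that must be deleted from a critical formula is studied in [CGHS04, Rav26], and it remains bounded in probability. Below the threshold, a law of large numbers and a central limit theorem are known for the logarithm of the number of solutions [ACH+21, CCM+24]. To our knowledge the release number has not been studied, and its asymptotics were not known even for $f=n$.

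Several ideas in the proof come from earlier work. The linear relaxation that we use is classical [HMNT93]. Random orientations of a graph are known to match random subgraphs with respect to reachability [McD81, Lin09] and maximum flows [KM13]. The convexity principle behind such identities goes back to Lawrence's lopsided sets [Law83], and Lemma 5(1) applies it to 2-SAT. Bollobás, Borgs, Chayes, Kim and Wilson [BBC+01] coupled the trimmed set of consequences of one literal with one component of a random graph. We use their exploration in Lemma 10, together with a decoupling argument in the style of McDiarmid [McD81]. Propagating from a set of seeds until the remaining formula is under-constrained is a device used in [CGHS04].

It is observed in [BOS25] that the degrees of freedom are the reciprocal of the width of the window, although the two proofs are unrelated. Lemma 5 offers an explanation. In the relaxed problem, fixed variables interact when they fall in the same component of a critical random graph. The largest components contain a fraction of order $n^{-1/3}$ of the vertices, so this begins to happen when $f$ has order $n^{1/3}$.

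## 2 Preliminaries

### 2.1 Notation and conventions

We write $\xi$ for a standard normal variable and $\Rightarrow$ for convergence in distribution. Positive constants $C$ may change from line to line, and they may depend on the implicit constant in the assumption of criticality.

Graphs may have multiple edges, and a double edge counts as a cycle. A component is *cyclic* if it is not a tree, and *complex* if it has more edges than vertices. We use the standard facts
$$\sum_k kc_k(\alpha)=1\quad(\alpha\le1),\qquad \sum_k k^2c_k(\alpha)=\frac1{1-\alpha}\quad(\alpha<1),\qquad c_k\sim\frac{k^{-5/2}}{\sqrt{2\pi}}.\tag{2.1}$$

### 2.2 The random SAT problem and its parity graph

Assignments are vectors $x\in\{\pm1\}^n$, where $+1$ means true. For $y\in\mathbb R^n$ and a literal $\ell$, put $y_\ell=\operatorname{sgn}(\ell)y_{|\ell|}$. The assignment $x$ satisfies $\ell\vee\ell'$ exactly when $x_\ell+x_{\ell'}\ge0$.

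Given a formula, *select* each clause by an independent fair coin. A selected clause $\ell\vee\ell'$ gives an edge $\{|\ell|,|\ell'|\}$ carrying the equation $y_\ell+y_{\ell'}=0$. These edges form the *parity graph* $G$.

The $j$th clause, selected or not, is *redundant* if its variables are already connected by edges from the first $j-1$ clauses. The selected non-redundant clauses form a spanning forest of $G$. Let $\varepsilon\in\{\pm1\}^n$ solve the equations of this forest, with value $+1$ at the smallest vertex of each component. A component $\mathcal C$ is *balanced* if $\varepsilon$ satisfies all its equations. In particular, trees are balanced. For $w\in\mathbb R^n$ put
$$w(\mathcal C)=\sum_{i\in\mathcal C}\varepsilon_iw_i.$$

We also use the Poisson model $F^*(N,p)$, which is $F_2(N,M)$ with $M$ Poisson of mean $pN(N-1)$. Each possible clause then occurs an independent Poisson$(p/2)$ number of times. In the parity graph, each pair of vertices is joined by an independent Poisson$(p)$ number of edges, and we denote this law by $G^*(N,p)$. A sequence $(N,p)$ with $N\to\infty$ is *critical* if $pN=1+O(N^{-1/3})$.

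### 2.3 Fixing variables and the linear relaxation

Call $y\in[-1,1]^n$ *feasible* for $\varphi$ if $y_\ell+y_{\ell'}\ge0$ for every clause $\ell\vee\ell'$. For $w\in\mathbb R^n$ define
$$I(\varphi,w)=\max\{\langle w,x\rangle:x\text{ is a solution}\},\qquad J(\varphi,w)=\max\{\langle w,y\rangle:y\text{ is feasible}\},$$
where $\max\emptyset=-\infty$. Clearly $I\le J$. A consistent set $\mathcal L$ corresponds to the vector $w\in\{0,\pm1\}^n$ with $w_\ell=1$ exactly for $\ell\in\mathcal L$. For this vector,
$$D(\varphi,\mathcal L)=\tfrac12\big(|\mathcal L|-I(\varphi,w)\big).\tag{2.2}$$
The law $F_2(n,m)$ is invariant under permuting and negating variables. Hence the law of $D(\Phi,\mathcal L)$ depends on $\mathcal L$ only through its size.

The *implication digraph* has the arcs $-\ell\to\ell'$ and $-\ell'\to\ell$ for each clause $\ell\vee\ell'$. Write $\ell\leadsto\ell'$ if there is a directed path from $\ell$ to $\ell'$. In that case $-\ell'\leadsto-\ell$, and $y_\ell\le y_{\ell'}$ for all feasible $y$. The *spine* is the set of literals $\ell$ with $\ell\leadsto-\ell$. We need two observations.

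**(A)** If a set $L$ of literals is closed under $\leadsto$, then $y^L_\ell=\mathbf 1_{\{\ell\in L\}}-\mathbf 1_{\{-\ell\in L\}}$ defines a feasible vector. Indeed, for a clause $\ell\vee\ell'$, we have $\ell'\in L$ whenever $-\ell\in L$, and $\ell\in L$ whenever $-\ell'\in L$.

**(B)** If $y\in\{0,\pm1\}^n$ is feasible and $x$ is a solution, then replacing the zeros of $y$ by the entries of $x$ gives a solution. Indeed, in each clause either $y$ equals $1$ on some literal or $y$ vanishes on both.

### 2.4 Sketch of proof

A clause and the clause with both literals negated are equally likely, and they define opposite half-spaces. In a convex optimization problem, one of two opposite half-spaces costs nothing, while the other costs as much as their common boundary. A random clause can therefore be replaced, with equal probabilities, by no constraint or by an equation. This turns $J$ into a sum over the components of $G$, for which we prove a central limit theorem.

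For $I$ the same replacement gives only an inequality. It suffices when $G$ has no complex component, which is likely at the lower end of the window. To get there, we remove all variables reached by implications from a suitable set of seeds. The removed part essentially decides satisfiability, and what remains is a fresh random formula. The removal has a negligible cost, because the centering of $J$ in the window depends on $p$ but not on the number of variables.

## 3 Main decomposition of probability

In this section we state the lemmas and deduce the theorems from them. The remaining proofs are in Section 4.

### 3.1 Technical lemmas

The first lemma holds for all $n$ and $m$.

**Lemma 5.** *Let $\Phi\sim F_2(n,m)$ have parity graph $G$, and let $w\in\mathbb R^n$.*

1. *$J(\Phi,w)$ has the same distribution as $\sum_{\mathcal C\text{ balanced}}|w(\mathcal C)|$.*
2. *For all $t\in\mathbb R$ and $a>0$,*
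$$\mathbb P\big(I(\Phi,w)\ge t-a\big)\ge\mathbb P\big(J(\Phi,w)\ge t\big)-4\,\mathbb P(G\text{ has a complex component})-\frac4a\,\mathbb E\sum_{\mathcal C\text{ cyclic}}|w(\mathcal C)|.$$

By conditioning, the lemma also applies to $F^*(N,p)$ and to random $w$ independent of the formula, with $t$ allowed to depend on $w$.

In a graph on $N$ vertices, call a component *small* if it is a tree with at most $N^{2/3}$ vertices, and *exceptional* otherwise.

**Lemma 6.** *Let $G\sim G^*(N,p)$. In (2)–(4), assume that $(N,p)$ is critical.*

1. *If $pN<1$, then $G$ has a complex component with probability at most $2/(N(1-pN)^3)$.*
2. *The expected number of ordered $r$-tuples of distinct tree components with sizes $k_1,\dots,k_r$ is $R(k_1+\dots+k_r)\,\nu_{k_1}\cdots\nu_{k_r}$, where*
$$\nu_k=\frac{c_ke^{-\kappa k}}{p},\qquad 0\le\kappa\le CN^{-2/3},\qquad |R(K)-1|\le CKN^{-2/3}\quad(K\ge0).$$
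3. *We have $\mathbb E\sum_{\mathcal C\text{ exceptional}}|\mathcal C|\le CN^{2/3}$ and $\mathbb E\sum_{\mathcal C\text{ exceptional}}|\mathcal C|^{1/2}\le CN^{1/3}$.*
4. *The component of a given vertex has expected size at most $CN^{1/3}$.*

Let $W_k$ be the number of non-zero steps of $S_k$, and put
$$\eta_k=|S_k|-(W_k-hk),\qquad u(h)=\sum_kc_k\,\mathbb E\eta_k^2.$$

**Lemma 7.** *We have $\mathbb E\eta_k^2\le2hk$ and*
$$u(h)=4v(h)+\psi(h)^2+h(1-h)\big(1-\psi'(h)\big)^2.\tag{3.1}$$
*The functions $1-\psi'$, $u$ and $v$ are continuous and positive on $(0,1]$. As $h\downarrow0$,*
$$1-\psi'(h)\sim\tfrac4\pi h^{1/2},\qquad h-\psi(h)\sim\tfrac8{3\pi}h^{3/2},\qquad u(h)\sim4v(h)\sim\tfrac8\pi h^{3/2},$$
*and $h-\psi_\alpha(h)\sim\alpha h^2/(2(1-\alpha))$ for fixed $\alpha<1$.*

The next bound is known from [BBC+01]. It also follows quickly from Lemma 5.

**Fact 8.** *If $(n,p)$ is critical, the spine of $F^*(n,p)$ has expected size $O(n^{2/3})$.*

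*Proof.* The maximum of $y_\ell$ over feasible $y$ is $0$ if $\ell$ is in the spine. Otherwise it is $1$, by (A) applied to the literals reachable from $\ell$. By Lemma 5(1), the probability that $\ell$ is in the spine therefore equals the probability that the component of $|\ell|$ is unbalanced. Unbalanced components are exceptional, so Lemma 6(3) applies. ∎

### 3.2 Decomposition of probability in the Poisson model

Throughout this subsection, $(N,p)$ is critical, $\Phi\sim F^*(N,p)$, and $h\in(0,1]$ satisfies
$$z:=hN^{2/3}\to\infty.$$
The weights $w_1,\dots,w_N$ are independent copies of $S_1$, independent of $\Phi$. For $A\subseteq[N]$ put $B(A)=\sum_{i\in A}(|w_i|-h)$. Let $s^2=Nu(h)$, which has order $Nh^{3/2}=z^{3/2}$ by Lemma 7. Define
$$\hat I=\frac{I(\Phi,w)-B([N])-\psi(h)/p}{s},\qquad \hat J=\frac{J(\Phi,w)-B([N])-\psi(h)/p}{s}.\tag{3.2}$$

**Lemma 9.** *We have $\hat J\Rightarrow\xi$. If $pN<1$, then for each fixed $t$,*
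$$\mathbb P(\hat I\ge t)\ge\mathbb P(\xi\ge t)-\frac8{N(1-pN)^3}-o(1).$$

We now split the formula. Let $T$ be a large constant, and let $L$ be the set of literals reachable from the *seeds* $1,\dots,\lceil T^3N^{1/3}\rceil$, including the seeds themselves. This set need not be consistent. Let $U$ be its set of variables. Let $\Phi^{\rm in}$ consist of the clauses with at least one variable in $U$, and let $\Phi^{\rm out}$ consist of the others. Write $\mathcal F$ for the $\sigma$-algebra generated by $U$ and $\Phi^{\rm in}$.

**Lemma 10.** *For every sufficiently large fixed $T$, the following hold.*

1. *Given $\mathcal F$, the formula $\Phi^{\rm out}$ on $[N]\setminus U$ has law $F^*(N-|U|,p)$.*
2. *There is an $\mathcal F$-measurable $y\in\{0,\pm1\}^U$ all of whose extensions to $[-1,1]^N$ are feasible for $\Phi^{\rm in}$. It can be chosen without zeros when $\Phi^{\rm in}\in\mathrm{SAT}$.*
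3. *We have $\mathbb E|U|\le CT^3N^{2/3}$ and $\mathbb P(|U|<TN^{2/3})\le8T^{-5}+o(1)$.*

Together, these two lemmas separate satisfiability from the fluctuations of the optimum.

**Lemma 11.** *For each fixed $t$, we have $\mathbb P(\hat I\ge t)=\mathbb P(\Phi\in\mathrm{SAT})\,\mathbb P(\xi\ge t)+o(1)$.*

*Proof.* Fix a large $T$. In this proof $C$ does not depend on $T$, while the $o(1)$ terms may. By Lemma 10(3) and Markov's inequality, the event
$$\mathcal A=\{TN^{2/3}\le|U|\le T^6N^{2/3}\}$$
has probability at least $1-CT^{-3}-o(1)$. Put $\mathcal E=\{\Phi^{\rm in}\in\mathrm{SAT}\}$. Both events belong to $\mathcal F$.

Define $\hat I^{\rm out}$ and $\hat J^{\rm out}$ as in (3.2), using $\Phi^{\rm out}$ and the weights outside $U$, but keeping the same $\psi(h)/p$ and $s$. With $y$ from Lemma 10(2), let
$$\Delta=\frac1s\Big(\sum_{i\in U}w_iy_i-B(U)\Big).$$
Extending $y$ by an optimizer for $\Phi^{\rm out}$ gives
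$$\hat J\ge\hat J^{\rm out}+\Delta\quad\text{always},\qquad \hat I\ge\hat I^{\rm out}+\Delta\quad\text{on }\mathcal E.\tag{3.3}$$
The weights are independent of $\mathcal F$, so $\mathbb E\Delta^2\le2h\,\mathbb E|U|/s^2\le CT^3z^{-1/2}\to0$.

On $\mathcal A$, the number $N'=N-|U|$ satisfies $N'/N\to1$ and $pN'\le1-\frac T2N^{-1/3}$, and $(N',p)$ is critical. Lemma 9 holds along every such sequence. Hence, uniformly on $\mathcal A$,
$$\mathbb P(\hat J^{\rm out}\ge t\mid\mathcal F)=\mathbb P(\xi\ge t)+o(1),\qquad \mathbb P(\hat I^{\rm out}\ge t\mid\mathcal F)\ge\mathbb P(\xi\ge t)-CT^{-3}-o(1).$$
Combining this with (3.3) and the continuity of the normal distribution function, we obtain
$$\mathbb P(\hat I\ge t)\ge\mathbb P(\mathcal E)\,\mathbb P(\xi\ge t)-CT^{-3}-o(1),\tag{3.4}$$
$$\mathbb P(\mathcal E^c,\ \hat J\ge t)\ge\mathbb P(\mathcal E^c)\,\mathbb P(\xi\ge t)-CT^{-3}-o(1).\tag{3.5}$$
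The event $\hat I\ge t$ implies both $\mathcal E$ and $\hat J\ge t$. Since $\hat J\Rightarrow\xi$, inequality (3.5) gives the matching upper bound
$$\mathbb P(\hat I\ge t)\le\mathbb P(\hat J\ge t)-\mathbb P(\mathcal E^c,\ \hat J\ge t)\le\mathbb P(\mathcal E)\,\mathbb P(\xi\ge t)+CT^{-3}+o(1).$$

It remains to compare $\mathcal E$ with satisfiability. For any $t_0$ we have $\{\hat I\ge t_0\}\subseteq\{\Phi\in\mathrm{SAT}\}\subseteq\mathcal E$. Choose $t_0$ with $\mathbb P(\xi\ge t_0)\ge1-T^{-3}$. Then (3.4) shows that
$$0\le\mathbb P(\mathcal E)-\mathbb P(\Phi\in\mathrm{SAT})\le CT^{-3}+o(1).$$
Let $N\to\infty$ and then $T\to\infty$. ∎

### 3.3 Returning to fixed numbers of clauses and fixed variables

*Proof of Theorem 2.* We have $\mu=\frac n2(h-\psi(h))+O(f/n^{1/3})$, so the asymptotics for $f=o(n)$ follow from Lemma 7. We turn to the limit law.

*Reductions.* We may assume $f\le n-n^{1/4}$. Otherwise, remove $O(n^{1/4})$ literals from $\mathcal L$. This changes $\mu$, and $D$ when it is finite, by $O(n^{1/4})=o(\sigma)$, and it changes $\sigma$ by a factor $1+o(1)$. Now
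$$\tau:=\sqrt{nh(1-h)}\to\infty.$$

By [BBC+01, Theorem 1.1], the probability of satisfiability is bounded away from zero when $m=n+O(n^{2/3})$. That theorem concerns distinct clauses, and allowing repetitions only increases the probability. It suffices to prove convergence along a further subsequence of any given subsequence. By Lemma 7 we may thus assume that
$$\mathbb P(\Phi\in\mathrm{SAT})\to q>0,\qquad \frac{\sqrt n\,\psi(h)}{2\sigma}\to a,\qquad \frac{\tau(1-\psi'(h))}{2\sigma}\to b,$$
with $a,b$ finite. By (3.1), $nu(h)/(4\sigma^2)\to1+a^2+b^2$.

Changing $m$ by at most $n^{3/5}$ does not affect the limit $q$. To see this, add clauses one at a time. By (A) and (B), a new clause can destroy satisfiability only if both its literals are in the spine. The spine grows with the formula. By Fact 8 and comparison with a slightly denser Poisson formula, its size after $m+\lceil n^{3/5}\rceil$ clauses is at most $n^{2/3}\log n$ with probability $1-o(1)$. Satisfiability is therefore lost within $n^{3/5}$ steps of $m$ with probability $O(n^{3/5-2/3}\log^2n)+o(1)=o(1)$.

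*Randomizing the parameters.* Write $D_{m',f'}$ for the release number with $m'$ clauses and $f'$ fixed variables. Fix $r=(r_1,r_2)\in\mathbb R^2$ and apply Lemma 11 with $N=n$ and parameters
$$\tilde p=\frac{m+r_1\sqrt n}{n(n-1)},\qquad \tilde h=h+\frac{r_2\tau}n.$$
Note that $\tilde h/h\to1$ and $(1-\tilde h)/(1-h)\to1$. The number $M$ of clauses and the number $F$ of non-zero weights are independent, and
$$\Big(\frac{M-m}{\sqrt n},\frac{F-f}\tau\Big)\Rightarrow r+\zeta,\tag{3.6}$$
where $\zeta$ is standard normal in $\mathbb R^2$. By (2.2) and (3.2),
$$D_{M,F}=\tilde\mu-\tfrac12\sqrt{nu(\tilde h)}\;\hat I,\qquad \tilde\mu=\tfrac12\big(n\tilde h-\psi(\tilde h)/\tilde p\big).$$
For some $h^*$ between $h$ and $\tilde h$, the mean value theorem gives
$$2(\tilde\mu-\mu)=(r_1+o(1))\sqrt n\,\psi(h)+r_2\tau\big(1-\psi'(h^*)\big)+O(\tau n^{-1/3}).$$
The last term is $o(\sigma)$. Lemma 7 gives $1-\psi'(h^*)\sim1-\psi'(h)$ and $u(\tilde h)\sim u(h)$. Hence $(\tilde\mu-\mu)/\sigma\to ar_1+br_2$, and Lemma 11 yields
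$$\mathbb P(D_{M,F}\le\mu+t\sigma)\to q\,\mathbb P\Big(\xi\le\frac{t-ar_1-br_2}{\sqrt{1+a^2+b^2}}\Big).\tag{3.7}$$

*Removing the randomization.* Fix $t$ and define
$$g_n(x_1,x_2)=\mathbb P\big(D_{\lfloor m+x_1\sqrt n\rfloor,\lfloor f+x_2\tau\rfloor}\le\mu+t\sigma\big),$$
with the indices truncated to their admissible ranges. This function is non-increasing in each argument. By Helly's diagonal argument, a subsequence converges to a monotone function $g$ at all continuity points of $g$, and these have full Lebesgue measure. Monotonicity also gives $g_n(x^{(n)})\to g(x)$ whenever $x^{(n)}$ tends to such a point $x$. By (3.6), the left side of (3.7) therefore tends to $\mathbb E g(r+\zeta)$.

The right side of (3.7) equals $\mathbb E g_0(r+\zeta)$, where
$$g_0(x)=q\,\mathbb P(\xi\le t-ax_1-bx_2).$$
This holds for every $r$. Convolution with a Gaussian density is injective on bounded functions, so $g=g_0$ almost everywhere. Since $g_n$ is monotone and $g_0$ is continuous, it follows that $g_n(0,0)\to q\,\mathbb P(\xi\le t)$. The release number is finite exactly when $\Phi\in\mathrm{SAT}$, so division by $\mathbb P(\Phi\in\mathrm{SAT})$ completes the proof. ∎

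*Proof of Theorem 3.* By symmetry we may take $\mathcal L$ uniformly random of its size. Its weight vector can be coupled with a vector $w$ of independent copies of $S_1$ so that the two differ in $o(n)$ coordinates in probability. By (2.2), it suffices to prove $I(\Phi,w)/n\to\psi_\alpha(h)$ in probability.

The parity graph has Binomial$(m,1/2)$ independent uniform edges. By classical results [ER60; JŁR00, Chapter 5], it has no complex component with probability $1-o(1)$. Moreover, its number of tree components of size $k$, divided by $n$, tends to $c_k(\alpha)$ in probability. Since $\sum_kkc_k(\alpha)=1$, trees of bounded size cover all but an arbitrarily small fraction of the vertices. In particular, the expected number of vertices in cyclic components is $o(n)$.

Given $G$ and $\varepsilon$, the sums $w(\mathcal C)$ are independent and distributed as $S_{|\mathcal C|}$. Lemma 5(1) and the law of large numbers give $J/n\to\psi_\alpha(h)$. The same limit for $I/n$ follows from $I\le J$ and Lemma 5(2), applied with $a$ an arbitrarily small multiple of $n$. ∎

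## 4 Proofs

### 4.1 Proof of Lemma 9

Given $G$ and $\varepsilon$, both $w(\mathcal C)$ and $B(\mathcal C)$ are centered with variance at most $h|\mathcal C|$. Lemma 6(3) gives
$$\mathbb E\sum_{\mathcal C\text{ exceptional}}\big(|w(\mathcal C)|+|B(\mathcal C)|\big)\le C\sqrt h\,N^{1/3}=C\sqrt z=o(s).\tag{4.1}$$
The second assertion of the lemma thus follows from the first, using Lemma 5(2) with $a=z^{5/8}$ and Lemma 6(1). By Lemma 5(1) and (4.1), the first assertion reduces to
$$\frac{Y-\psi(h)/p}s\Rightarrow\xi,\qquad\text{where}\quad Y=\sum_{\mathcal C\text{ small}}\big(|w(\mathcal C)|-B(\mathcal C)\big).\tag{4.2}$$
Given $G$ and $\varepsilon$, the terms of $Y$ are independent and distributed as $\eta_{|\mathcal C|}$. Below, sums over $k$ run over $k\le N^{2/3}$ unless stated otherwise.

*An exact formula.* Fix $\lambda>0$, and put $\theta=\lambda/s$ and $\beta_k=\mathbb Ee^{\theta\eta_k}-1$. Constants may now depend on $\lambda$. Since $\mathbb E\eta_k=\mathbb E|S_k|\ge0$, Jensen's inequality gives $\beta_k\ge0$. Expanding the product and using Lemma 6(2), we get
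$$\mathbb Ee^{\theta Y}=\mathbb E\prod_{\mathcal C\text{ small}}(1+\beta_{|\mathcal C|})=\sum_{r\ge0}\frac1{r!}\sum_{k_1,\dots,k_r}R\Big(\sum_ik_i\Big)\prod_i\nu_{k_i}\beta_{k_i}.$$
Let $P_k$ be independent Poisson variables with means $\nu_k\beta_k$, and let $K^*=\sum_kkP_k$. The formula then reads
$$\mathbb Ee^{\theta Y}=\exp\Big(\sum_k\nu_k\beta_k\Big)\,\mathbb ER(K^*).\tag{4.3}$$

*Expanding $\beta_k$.* Put $d_k=\min(hk,\sqrt{hk})$, so that $\mathbb E|S_k|\le d_k$. As $\theta$ has order $z^{-3/4}$, we have $\theta\max(1,\sqrt{hk})\to0$ uniformly in $k\le N^{2/3}$. We claim that
$$\mathbb E\big[|\eta_k|^3e^{\theta|\eta_k|}\big]\le C\,hk\,d_k.$$
Suppose first that $hk\ge1$. Both $S_k$ and $W_k-hk$ are sums of independent centered variables bounded by one, with total variance at most $hk$. Their moment generating functions are therefore at most $e^{\gamma^2hk}$ at each $\gamma\in[-1,1]$. By Cauchy–Schwarz, $\mathbb E\exp(|\eta_k|/(2\sqrt{hk}))\le C$, which gives the claim.

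Suppose next that $hk<1$. Then $\eta_k=hk$ when $W_k\le1$, and $|\eta_k|\le W_k$ otherwise. The claim follows from $\mathbb P(W_k=j)\le(hk)^j/j!$.

Taylor's formula and the bound $\mathbb E\eta_k^2\le2hk$ now give
$$\beta_k=\theta\,\mathbb E|S_k|+\tfrac12\theta^2\,\mathbb E\eta_k^2+O(\theta^3hk\,d_k),\qquad \beta_k\le C\theta d_k.\tag{4.4}$$

*Summing over $k$.* We have $\nu_k\le CNk^{-5/2}$ and $|\nu_k-c_k/p|\le CN^{1/3}k^{-3/2}$. Splitting at $k=1/h$ shows that
$$\Sigma:=\sum_kk^{-3/2}d_k\le C\sqrt h\,\log z.$$
Consequently,
$$\begin{aligned}
\Big|\sum_k\nu_k\mathbb E|S_k|-\frac{\psi(h)}p\Big|&\le CN^{1/3}\Sigma+CN\sqrt h\sum_{k>N^{2/3}}k^{-2}=O(\sqrt z\log z)=o(s),\\
\Big|\sum_k\nu_k\mathbb E\eta_k^2-\frac{u(h)}p\Big|&\le CN^{1/3}h\sum_kk^{-1/2}+CNh\sum_{k>N^{2/3}}k^{-3/2}=O(z)=o(s^2),\\
\theta^3\sum_k\nu_khk\,d_k&\le C\theta^3Nh\Sigma=O(z^{-3/4}\log z)=o(1),\\
\mathbb EK^*&\le C\theta N\Sigma=O(N^{2/3}z^{-1/4}\log z)=o(N^{2/3}).
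\end{aligned}$$
The last line and Lemma 6(2) give $\mathbb ER(K^*)\to1$. Since $u(h)/p\sim s^2$, equations (4.3) and (4.4) yield
$$\mathbb E\exp\Big(\lambda\,\frac{Y-\psi(h)/p}s\Big)\to e^{\lambda^2/2}\qquad\text{for every }\lambda>0.$$

Positive $\lambda$ suffice. Tilt the law of $(Y-\psi(h)/p)/s$ by the function $e^x$ and normalize. The tilted moment generating functions converge near zero to that of $\xi+1$, so the tilted laws converge weakly. Undoing the tilt gives vague convergence to the law of $\xi$. This law has total mass one, so (4.2) follows. ∎

### 4.2 Proof of Lemma 10

(1) For a fixed set $U_0$, the event $U=U_0$ depends only on the clauses with a variable in $U_0$. In the Poisson model these are independent of the other clauses.

(2) Let $y$ be the restriction to $U$ of the vector $y^L$ from (A). It satisfies the inequalities of all clauses inside $U$. Consider a clause $\ell\vee\ell'$ with $|\ell|\in U$ and $|\ell'|\notin U$. We cannot have $-\ell\in L$, as this would force $\ell'\in L$. Hence $y_\ell=1$, and the inequality holds for every extension. If $\Phi^{\rm in}$ is satisfiable, use (B) to fill the zeros of $y$ from its lexicographically first solution.

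(3) *Upper bound.* Let $\ell\in L$, and take a shortest path from a seed to $\ell$. If a variable occurs twice on this path, the path passes through some $\ell_0$ and later through $-\ell_0$. Then $-\ell\leadsto\ell_0\leadsto\ell$, so $-\ell$ is in the spine. By Fact 8, such literals contribute $O(N^{2/3})$ to $\mathbb E|L|$.

Now fix a seed and a literal $\ell$, and consider the event that a path on distinct variables leads from the seed to $\ell$. The arcs come in pairs, one pair for each possible clause. The pairs are present independently with probability $1-e^{-p/2}$, and a path on distinct variables never uses both arcs of a pair.

Fix one pair and condition on all other arcs. The event is then impossible, or certain, or requires one specified arc of the pair, or requires at least one of the two. In each case its probability does not decrease if the two arcs are made independent. Doing this for every pair, we bound the probability by that of reachability in a digraph on $2N$ vertices with independent arcs.

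In this digraph, the set reachable from a vertex is distributed as the component of a vertex in $G^*(2N,p/2)$, since the two explorations have the same transition probabilities. By Lemma 6(4), each seed therefore contributes at most $CN^{1/3}$. This proves $\mathbb E|U|\le CT^3N^{2/3}$.

*Lower bound.* Put the $j=\lceil T^3N^{1/3}\rceil$ seeds in a queue and mark their variables as seen. At each step, remove a literal $\ell$ from the queue. For every unseen variable $i$, check whether $\ell\to i$ or $\ell\to-i$ is an arc. If so, add one such endpoint to the queue and mark $i$ as seen. No clause is inspected twice, so the checks succeed independently with probability $1-e^{-p}$. All seen variables lie in $U$.

Let $K=\lceil TN^{2/3}\rceil$. While fewer than $K$ variables are seen, the increments of the queue length dominate independent copies of $\mathrm{Binomial}(N-K,1-e^{-p})-1$. For large $T$ and $N$, these have mean at least $-2TN^{-1/3}$ and variance at most $2$.

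If $|U|<K$, the walk with these increments falls by $j$ within $K$ steps. Its drift accounts for at most $3T^2N^{1/3}\le j/2$ of this fall. Kolmogorov's maximal inequality bounds the probability by $8K/j^2=8T^{-5}+o(1)$. ∎

### 4.3 Proof of technical lemmas

*Proof of Lemma 5.* Pair each clause $\ell\vee\ell'$ with its opposite $(-\ell)\vee(-\ell')$, and condition on the pairs to which the $m$ clauses belong. The $j$th clause then reads $\langle a_j,y\rangle\ge0$ or $\langle a_j,y\rangle\le0$ for a fixed vector $a_j$. These orientations are independent and uniform. The corresponding equation is $\langle a_j,y\rangle=0$.

For a compact set $Q$, let $V_*$ be the maximum of $\langle w,y\rangle$ over $Q$. Let $V_+$, $V_-$ and $V_0$ be the maxima under the additional constraints $\langle a_j,y\rangle\ge0$, $\le0$ and $=0$, respectively. For every $Q$,
$$\max(V_+,V_-)=V_*,\qquad \min(V_+,V_-)\ge V_0.\tag{4.5}$$

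(1) Suppose that $Q$ is convex and contains $0$. The segment between maximizers for $V_+$ and $V_-$ meets the hyperplane $\langle a_j,y\rangle=0$, at a point with value at least $\min(V_+,V_-)$. So equality holds in (4.5), and a uniform choice from $(V_+,V_-)$ has the same law as a uniform choice from $(V_*,V_0)$.

Apply this for $j=1,\dots,m$ in turn, with $Q$ the subset of $[-1,1]^n$ defined by the other current constraints. At each step, the $j$th clause is replaced by its equation if it is selected and is dropped otherwise. The law of the optimum does not change.

At the end only the equations of $G$ remain. On a component they force $y=\gamma\varepsilon$ with $\gamma\in[-1,1]$, and they force $\gamma=0$ exactly when the component is unbalanced. The optimum is therefore $\sum_{\mathcal C\text{ balanced}}|w(\mathcal C)|$.

(2) Make the same replacements over $\{\pm1\}^n$, but leave redundant clauses as they are. Whether the $j$th clause is redundant depends only on earlier coins. By (4.5), each step can only decrease the optimum in the stochastic order.

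The final system consists of the equations of the spanning forest and the redundant clauses. Let $\mathcal R$ be the set of components containing a redundant clause, and let $\mathcal B$ be the event that some component contains at least two. On each component the forest equations have the solutions $\pm\varepsilon$, and any single clause is satisfied by at least one of these. Outside $\mathcal B$, the final optimum is thus at least
$$\sum_{\mathcal C}|w(\mathcal C)|-2\sum_{\mathcal C\in\mathcal R}|w(\mathcal C)|.$$
Part (1) and Markov's inequality give
$$\mathbb P(I\ge t-a)\ge\mathbb P(J\ge t)-\mathbb P(\mathcal B)-\frac2a\,\mathbb E\sum_{\mathcal C\in\mathcal R}|w(\mathcal C)|.$$

Changing the coin of a redundant clause affects neither the forest nor the set of redundant clauses. Given these, the redundant clauses are therefore selected independently with probability $1/2$. A component in $\mathcal R$ is then cyclic with conditional probability at least $1/2$. On $\mathcal B$, some component is complex with conditional probability at least $1/4$. This proves (2). ∎

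*Proof of Lemma 6.* Write $\alpha=pN$.

(1) A complex component contains a path with two further edges, one from each end of the path to a vertex of the path. The expected number of such configurations is at most $\sum_kk^2N^kp^{k+1}\le2/(N(1-\alpha)^3)$.

(2) Let $K=\sum_ik_i$ and $(N)_K=N(N-1)\cdots(N-K+1)$. There are $(N)_K\prod_ik_i^{k_i-2}/k_i!$ ordered tuples of disjoint trees of the given sizes. Each is a tuple of components with probability $p^{K-r}\exp(-pKN+pK(K+1)/2)$. This gives the formula, with
$$\kappa=\alpha-1-\log\alpha,\qquad R(K)=(N)_K\,N^{-K}e^{pK(K+1)/2}.$$
The bound on $\kappa$ is immediate. For $K>N$ we have $R(K)=0$, and for $1\le K\le N$,
$$\log R(K)=\frac KN+(\alpha-1)\frac{K(K+1)}{2N}+\sum_{i<K}\Big(\log\Big(1-\frac iN\Big)+\frac iN\Big).$$
The last sum is at most $-(K-1)^3/(6N^2)$, so $R$ is bounded. For $K\le N^{2/3}$, each of the three terms is $O(KN^{-2/3})$. The bound on $|R(K)-1|$ follows.

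(3) Let $\mathcal C_1$ be the component of vertex $1$, and let $X=|\mathcal C_1|$. For $1\le K\le N^{2/3}$, part (2) and (2.1) give
$$\mathbb P(\mathcal C_1\text{ is a tree},\ X\le K)=\sum_{k\le K}kc_k\big(1+O(N^{-1/3}+kN^{-2/3})\big)=1-O(K^{-1/2}).\tag{4.6}$$
The case $K=N^{2/3}$ is the first bound.

For the second, explore $\mathcal C_1$ by processing one vertex at a time. Let $A_t$ be the number of discovered but unprocessed vertices after $t$ steps, so that $A_0=1$ and $A_t=0$ for $t\ge X$. On $\{X>t\}$,
$$\mathbb E[A_{t+1}-A_t\mid\text{first }t\text{ steps}]\le\alpha-1-p(t+1).\tag{4.7}$$
Together with (4.6), this gives $\mathbb EA_t\le1+CN^{-1/3}\sqrt t\le C$ for $t\le N^{2/3}$.

Step $t+1$ reveals a cycle only through an edge to a discovered vertex or a multiple edge to a new one. This has conditional probability at most $pA_t+Np^2$. Hence
$$\mathbb P(\mathcal C_1\text{ is cyclic},\ X\le K)\le CK/N\qquad(K\le N^{2/3}).$$
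Cyclic components with sizes in $(K/2,K]$ thus contribute at most $C\sqrt K$ to the expected sum of $|\mathcal C|^{1/2}$. Summing over $K=2^{-i}N^{2/3}$ gives $O(N^{1/3})$. Components with more than $N^{2/3}$ vertices contribute $O(N^{1/3})$ by the first bound.

(4) Summing (4.7) over $t<X$ gives $-1\le(\alpha-1)\mathbb EX-\frac p2\mathbb EX^2$. Hence $\mathbb EX^2\le C(N+N^{2/3}\mathbb EX)$. For a constant $\gamma\ge1$, this and (4.6) give
$$\mathbb EX\le\mathbb E\min(X,\gamma N^{2/3})+\frac{\mathbb EX^2}{\gamma N^{2/3}}\le C\gamma N^{1/3}+\frac C\gamma\,\mathbb EX.$$
Choosing $\gamma\ge2C$ proves the claim. ∎

*Proof of Lemma 7.* For an integer $j$, the quantity $\frac12(|j+1|+|j-1|)-|j|$ equals $1$ if $j=0$ and $0$ otherwise. Applying this to each step of the walk gives
$$\frac d{dh}\mathbb E|S_k|=k\,\mathbb P(S_{k-1}=0),\qquad \operatorname{Cov}(|S_k|,W_k)=h(1-h)\,k\,\mathbb P(S_{k-1}=0).$$
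It follows that
$$\mathbb E\eta_k^2=hk+h(1-h)k\big(1-2\,\mathbb P(S_{k-1}=0)\big)\le2hk,$$
and, by (2.1) and uniform convergence, that
$$1-\psi_\alpha'(h)=\sum_kkc_k(\alpha)\,\mathbb P(S_{k-1}\ne0).\tag{4.8}$$
Thus $u=h+h(1-h)(1-2\psi')$, which is (3.1).

By (4.8), $\psi'$ is continuous, and $0\le\psi'(h)<1$ for $h>0$. Hence $\psi(h)<h$ and
$$4v(h)=h^2-\psi(h)^2+h(1-h)\big(1-\psi'(h)^2\big)>0.\tag{4.9}$$

For the asymptotics, (2.1) and a Riemann sum show that, as $\delta\downarrow0$,
$$\sum_kkc_k\big(1-(1-\delta)^{k-1}\big)\sim\sqrt{\frac\delta{2\pi}}\int_0^\infty x^{-3/2}(1-e^{-x})\,dx=\sqrt{2\delta}.$$
Fourier inversion gives $\mathbb P(S_j=0)=\frac1\pi\int_0^\pi(1-h(1-\cos\omega))^j\,d\omega$. Inserting this in (4.8), we find
$$1-\psi'(h)\sim\frac1\pi\int_0^\pi\sqrt{2h(1-\cos\omega)}\,d\omega=\frac4\pi\sqrt h.$$
Integration gives the asymptotics of $h-\psi(h)$. Those of $v$ and $u$ follow from (4.9) and (3.1).

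For $\alpha<1$, dominated convergence in (4.8) gives
$$1-\psi_\alpha'(h)\sim h\sum_kk(k-1)c_k(\alpha)=\frac{\alpha h}{1-\alpha},$$
and one more integration finishes the proof. ∎
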